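\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\fz}{f_{\bf z}^{\delta}}

\begin{document}

\title{Avalanches in $\delta$-Thresholding\\ Orthogonal Greedy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\delta$-thresholding orthogonal greedy learning ($\delta$-TOGL) keeps adding atoms whose correlation with the normalized residual exceeds $\delta$. Each addition turns the residual and may activate atoms that were rejected before. In this paper, we ask when this chain reaction dies out, and answer the question for $m$ samples and a dictionary with $n$ irrelevant Gaussian atoms. Put $t=\delta\sqrt m$. When the first active atom is selected and $n$ is proportional to $m$, the run is governed by a linear Volterra equation. For $t\le1$, the estimator approaches interpolation continuously as $n/m\uparrow1$. For $t>1$, there is a critical dictionary size at which appending one irrelevant atom triggers order $m$ further selections and sends the training error from a positive constant to zero. When $n\gg m$, all criteria based on correlations share one critical threshold, given by $nt^3e^{-t^2/2}=\sqrt{2\pi}\,m$. Above it $\delta$-TOGL is consistent, and below it $\delta$-TOGL fits all of the noise.
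\end{abstract}

\begin{IEEEkeywords}
Supervised learning, orthogonal greedy learning, greedy criterion, termination rule, phase transition.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{earning} from a large dictionary means finding a few useful atoms among many that have nothing to do with the target. On a finite sample some irrelevant atoms correlate with the noise by chance, and a learning system has to limit how many of them it accepts.

Orthogonal greedy learning (OGL) accepts one atom at a time and refits by least squares. Its complexity is classically controlled through the number of iterations \cite{Barron}. Building on thresholding algorithms in approximation theory \cite{Temlyakov}, Xu, Lin, Zeng, Liu and Xu \cite{Xu} proposed to control it by a threshold instead. Their scheme, $\delta$-TOGL, calls an atom active if its correlation with the normalized residual exceeds $\delta$, and may select any active atom. Its fastest version, $\delta$-TOGLR, selects the first one in the dictionary.

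\subsection{Motivations for studying avalanches}

An inactive atom need not stay inactive. Selecting an irrelevant atom moves the residual, which activates other irrelevant atoms, whose selection moves the residual again. Since the threshold is relative to the current residual, the decrease of the residual does not damp this process. When does it die out by itself? In \cite{Xu}, a failure to stop is treated as an extreme case caused by nearly dependent atoms, and the performance is argued to be stable in $\delta$.

The closest results concern the steepest descent criterion with the same relative threshold. Fletcher and Rangan \cite{FR} and Joseph \cite{Joseph} showed for random designs, under sample size and signal conditions, that no irrelevant atom is selected when $m\delta^2=(2+\epsilon)\log n$. Yang and de Hoog \cite{YH} studied sparse recovery with thresholded selection. Such recovery guarantees exclude the first false selection, so they do not describe what follows it.

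Fletcher and Rangan also observed that, along a run restricted to the relevant atoms, the correlations of an irrelevant atom are samples of a normalized Brownian motion. We extend this observation to runs that select irrelevant atoms. The same autoregressive update appears in a recent study of boosting \cite{Boost}. The jumps that we find resemble the cascades in mean-field models of neurons \cite{DIRT}, and one of our proofs uses the comparison of tail counts developed for particle systems with removal \cite{CDGP}.

\subsection{Our contributions}

We work with Gaussian dictionaries and write $t=\delta\sqrt m$.

$\bullet$ For $\delta$-TOGLR with $n$ proportional to $m$, we compute the limiting sparsity and training error from one linear integral equation.

$\bullet$ We prove that the transition to interpolation is discontinuous if and only if $t>1$. In that case it is triggered by a single additional atom.

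$\bullet$ For $n\gg m$, we find the exact threshold below which the selection sustains itself:
$$
m\delta_c^2=2\log\frac nm+3\log\log\frac nm+\log\frac4\pi+o(1).
$$
It is the same for the greediest, the second greediest, the first and a random active atom. For $n=m^\alpha$, consistency thus extends below the threshold of \cite{FR,Joseph} by the factor $\sqrt{1-1/\alpha}$, and it fails immediately after $\delta_c$ is crossed.

\subsection{Organization}

Section II fixes the model. Section III treats the first-atom criterion, and Section IV treats arbitrary criteria. Section V discusses the scope of the results. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Statistical learning model}

The input is a standard Gaussian vector in $\mathbf R^{d+n}$. The dictionary consists of its coordinate functions, listed as $h_1,\dots,h_d,g_1,\dots,g_n$. The output is
$$
y=f_\rho+\sigma\xi,\qquad f_\rho=\sum_{l=1}^d\beta_lh_l,
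$$
where $\xi$ is an independent standard Gaussian variable. The numbers $d\ge0$, $\beta_l\ne0$ and $\sigma>0$ are fixed. We call the $g_j$ irrelevant. The generalization error is $\mathcal E(f)=\EE(f-y)^2$, so that $\mathcal E(f)-\mathcal E(f_\rho)$ is the squared Euclidean distance between the coefficient vectors.

Given $m$ independent samples, we identify a function with its vector of values. We write $|\cdot|$ for the Euclidean norm, $\langle f,g\rangle_m=f\cdot g/m$ and $\|f\|_m^2=|f|^2/m$. Limits are taken as $m\to\infty$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

\subsection{Greedy learning with a threshold}

Let $r_0=y$, and let $r_k$ be the residual of the orthogonal projection of $y$ onto the first $k$ selected atoms. The \emph{score} of an atom $g$ is $g\cdot r_k/|r_k|$. The atom is \emph{active} if $|\langle r_k,g\rangle_m|>\delta\|r_k\|_m$, that is, if its score exceeds
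$$
t=\delta\sqrt m
$$
in absolute value. The scheme $\delta$-TOGL of \cite{Xu} is as follows.

\begin{itemize}
\item Greedy criterion: select an active atom.
\item Termination rule: stop if no atom is active (the correlation test) or if $\|r_k\|_m\le\delta\|y\|_m$ (the residual test).
\end{itemize}

The output is $\fz=y-r_k$. We call a criterion \emph{admissible} if its choice depends only on $y$, the atoms already selected, the present and past scores of all atoms, and independent randomness. All thresholded criteria of \cite{Xu} are admissible.

\subsection{The Ornstein--Uhlenbeck process}

Let $\varphi$ be the standard Gaussian density. Let $Z$ be the stationary Ornstein--Uhlenbeck (OU) process, $dZ=-Z\,ds+\sqrt2\,dB$. Its semigroup is $Q_s$, its generator is $\mathcal L=\partial_z^2-z\partial_z$, and $\PP_z$ is its law started from $z$. Put $T=\inf\{s\ge0:|Z(s)|\ge t\}$ and
$$
F(s)=\PP(T\le s),\qquad G(s)=\EE[Z(s)^2;\,T\le s].
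$$
Both functions depend only on $t$. By reversibility and by the strong Markov property, respectively,
\begin{equation}\label{G}
\begin{aligned}
G(s)&=\EE[Z(0)^2;\,T\le s]\\
&=\EE[1+(Z(T)^2-1)e^{-2(s-T)};\,T\le s].
\end{aligned}
\end{equation}

\section{Avalanches under the first-atom criterion}

At each step, $\delta$-TOGLR selects the first active atom of the list. The atom $g_{n+1}$ is therefore inspected only when all its predecessors are inactive, and the run with $n$ irrelevant atoms is an initial segment of the run with $n+1$. Let $k(n)$ be the number of atoms selected in the former run, and let $e(n)=\|y-\fz\|_m^2$ be its training error. Then $k(n)$ is nondecreasing and $e(n)$ is nonincreasing.

Their limits are described by the continuous solution $p$ of
\begin{equation}\label{V1}
\int_0^sG(s-a)\,p(a)\,da=1-e^{-2s},\qquad s\ge0.
\end{equation}
This solution exists, is unique, and has $p(0)>0$. Let $s_*\in(0,\infty]$ be its first zero, and set
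$$
\Gamma(s)=\int_0^sp(a)\,da,\qquad K(s)=\int_0^sF(s-a)p(a)\,da,
$$
$$
\gamma_*=\Gamma(s_*),\qquad \kappa_*=K(s_*).
$$

\begin{theorem}\label{T1}
Fix $t>0$ and run $\delta$-TOGLR with $\delta=t/\sqrt m$.

(i) If $n/m\to\Gamma(s)$ for some $0\le s<s_*$, then
$$
k(n)/m\to K(s),\qquad e(n)\to\sigma^2e^{-2s}.
$$

(ii) If $t\le1$, then $s_*=\infty$ and $\gamma_*=\kappa_*=1$. Moreover, $k(n)/m\to1$ and $e(n)\to0$ whenever $\liminf n/m\ge1$.

(iii) If $t>1$, then $s_*<\infty$ and $\kappa_*<1<\gamma_*$. There is a random integer $n_*$ with $n_*/m\to\gamma_*$ such that
$$
\begin{aligned}
k(n_*)/m&\to\kappa_*,& e(n_*)&\to\sigma^2e^{-2s_*},\\
k(n_*+1)/m&\to1,& e(n_*+1)&\to0.
\end{aligned}
$$
\end{theorem}

In (iii), the run on $n_*$ irrelevant atoms stops with no active atom left. One more atom then causes about $(1-\kappa_*)m$ of the rejected atoms to be selected. The relevant atoms are selected first w.h.p., so $\|\fz-f_\rho\|_m^2=\sigma^2-e(n)+o(1)$. The whole drop of the training error is therefore overfitting.

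Equation (\ref{V1}) has a simple interpretation. The variable $s$ is the logarithmic decrease of the residual, and $mp(s)$ is the rate at which new atoms are inspected. The equation is equivalent to
\begin{equation}\label{V2}
G(0)p(s)+t^2\!\int_0^s\!F'(s-a)p(a)\,da=2(1-K(s)).
\end{equation}
The right side is the sum of squared scores, divided by $m$, that must be selected per unit of $s$. The first term is supplied by atoms that are active on first inspection, and the second by reactivated atoms. At $s_*$, reactivation alone supplies everything. The main difficulty is to prove that the run cannot come to rest at any later time.

\section{Critical threshold for arbitrary greedy criteria}

For larger dictionaries, the location of the transition no longer depends on the criterion. Define
\begin{equation}\label{R}
R=\frac nm\,t^3\varphi(t).
\end{equation}
Informally, one selection advances $s$ by $t^2/(2m)$, while scores cross $\pm t$ at total rate $2nt\varphi(t)$. Thus $R$ is the mean number of atoms activated by one selection. This count is not a proof, because an active atom may become inactive again before it is selected, and the criterion decides which atoms wait. The next theorem shows that no criterion can exploit this.

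\begin{theorem}\label{T2}
Assume $n/m\to\infty$, $n\le m^\alpha$ for a fixed $\alpha$, $\delta\to0$ and $t\to\infty$. Run $\delta$-TOGL with any admissible criterion.

(i) If $\limsup R<1$, then w.h.p.\ the correlation test stops the run after at most $Cm/\log^2(n/m)$ steps, and
$$
\mathcal E(\fz)-\mathcal E(f_\rho)\le C\Big(\frac1{\log(n/m)}+\delta^2\Big).
$$

(ii) If $\liminf R>1$, then w.h.p.\ the run continues until $\|r_k\|_m\le\delta\|y\|_m$. Hence $\|\fz-f_\rho\|_m^2\to\sigma^2$. If in addition $R$ is bounded and $n\ge m^{\alpha'}$ for a fixed $\alpha'>1$, then w.h.p.
$$
\mathcal E(\fz)-\mathcal E(f_\rho)\ge c.
$$
The constants $c,C>0$ depend neither on $m$ nor on the criterion.
\end{theorem}

Solving $R=1$ gives the value $\delta_c$ in the Introduction. For $n=m^\alpha$, a relative change of $\delta$ of order $1/\log m$ separates consistency from inconsistency. The transition is not visible in the first scan of the dictionary. Just above and just below $\delta_c$, only about $2m/t^4=o(m)$ atoms are active at the start.

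\section{Conclusion and further discussions}

The reactivation of rejected atoms decides whether $\delta$-TOGL stops before it has fitted the noise. Firstly, no special dependence among the atoms is needed for a runaway, since it occurs for independent ones. Secondly, the estimator can be discontinuous in the dictionary and in $\delta$, and the residual test acts too late to prevent this. Finally, for $n\gg m$ the critical threshold is common to all admissible criteria. This gives a precise form to the observation in \cite{Xu} that the threshold matters more than the choice among active atoms.

The choice $\delta\asymp m^{-1/4}$ analyzed in \cite{Xu} lies far on the safe side. Our results matter when $\delta$ is tuned over a wide range, as it is in their experiments. We have not treated correlated dictionaries such as radial basis functions, the case $R\to1$, or the exact generalization error in Theorem \ref{T1}.

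\appendices
\section{Proofs}

We first represent the scores by diffusing particles. We then study (\ref{V1}) and prove the two theorems in turn.

\subsection{Reduction to particles}

Call $s_k=\log(|y|/|r_k|)$ the \emph{clock}. If $g_j$ is selected at step $k+1$, we say that it \emph{dies} at time $D_j=s_k$. If it is never selected, $D_j=\infty$. It is \emph{alive} at time $s$ if $D_j>s$.

\begin{lemma}\label{L1}
For an admissible criterion, there are a filtration $(\mathcal F_s)$ and independent stationary OU processes $Z_1,\dots,Z_n$ with the following properties.

(a) The run up to time $s$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the paths $Z_j(s+\cdot)$ are independent OU paths started from $Z_j(s)$.

(b) After $k$ steps, an unselected $g_j$ has score $Z_j(s_k)$.

(c) If step $k+1$ selects an irrelevant atom with score $z$, then
\begin{equation}\label{step}
s_{k+1}-s_k=\tfrac12\log(1+z^2/\chi_k),
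\end{equation}
where $\chi_k$, given the past, is chi-square with $m-k-1$ degrees of freedom.
\end{lemma}

\begin{proof}
Let $V_k$ be the span of the first $k$ selected atoms. Put $u_k=r_k/|r_k|$ and $W_k=V_k\oplus\mathbf Ru_k=V_k+\mathbf Ry$. Let $\mathcal G_k$ be generated by $y$, the $h_l$, the external randomness, the first $k$ selections, and the projections of all $g_j$ onto $W_k$. Since $r_0,\dots,r_k\in W_k$, the index of the next atom is $\mathcal G_k$-measurable.

We claim that, given $\mathcal G_k$, the components in $W_k^\perp$ of the unselected $g_j$ are independent standard Gaussian vectors. This holds for $k=0$. Assume it for $k$, and reveal the component $w\in W_k^\perp$ of the next atom. Almost surely $w\ne0$ unless $k=m-1$, in which case $s_m=\infty$. Then $W_{k+1}=W_k\oplus\mathbf Rw$. For the other unselected atoms, the numbers $N_j=g_j\cdot w/|w|$ are independent standard Gaussian variables. They are independent of $(\mathcal G_k,w)$ and of the components in $W_{k+1}^\perp$. This proves the claim.

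The component of the selected atom orthogonal to $V_k$ is $zu_k+w$. Projecting it out of $r_k$ gives
$$
r_{k+1}=|r_k|\,\frac{|w|^2u_k-zw}{z^2+|w|^2}.
$$
This yields (\ref{step}) with $\chi_k=|w|^2$. With $\Delta=s_{k+1}-s_k$, it also shows that the score $z_j$ of an unselected $g_j$ becomes
$$
e^{-\Delta}z_j-\operatorname{sign}(z)\sqrt{1-e^{-2\Delta}}\,N_j.
$$
This is the OU transition over time $\Delta$, and $\Delta$ is determined before the $N_j$ are revealed. Join consecutive scores by independent OU bridges. Continue each path independently once its atom is selected or the run ends. The concatenated paths have the stated properties.
\end{proof}

By chi-square concentration, w.h.p.
\begin{equation}\label{chi}
|\chi_k-(m-k)|\le m^{2/3}\quad\text{at all steps as in (c)}.
\end{equation}
We assume this from now on.

\subsection{The Volterra equation}

Let $\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues of $-\mathcal L$ on $(-t,t)$. Let $\psi>0$ be the first eigenfunction, with maximum $1$. The spectral expansion gives
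\begin{equation}\label{spec}
1-F(s)=\sum_ic_ie^{-\lambda_is},\qquad c_i\ge0.
\end{equation}
Infinitely many $c_i$ are positive, since the constant $1$ does not vanish at $\pm t$. In particular $F'$ is positive, decreasing and convex. As $F(u)-F(0)=O(\sqrt u)$, it follows that $F'(u)=O(u^{-1/2})$ and $F''(u)=O(u^{-3/2})$ near $0$.

Put $\omega=t^2F'+2F$. By (\ref{G}), $G'+2G=\omega$. Applying $\partial_s+2$ shows that (\ref{V1}) is equivalent to
\begin{equation}\label{V3}
G(0)p+\omega*p=2,
\end{equation}
which is (\ref{V2}). The Neumann series gives a unique locally integrable solution. It is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $p(0)=2/G(0)$ and $p'(u)=O(u^{-1/2})$ near $0$.

\begin{lemma}\label{L2}
If $t\le1$, then $s_*=\infty$ and $\gamma_*=\kappa_*=1$. If $t>1$, then $s_*<\infty$ and $\kappa_*<1<\gamma_*$. In the latter case the function $\bar\kappa(s)=\int_0^{s_*}F(s-a)p(a)\,da$ satisfies
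\begin{equation}\label{super}
t^2\bar\kappa'(s)>2(1-\bar\kappa(s)),\qquad s>s_*,
\end{equation}
with equality at $s_*$.
\end{lemma}

\begin{proof}
We first locate $\lambda_1$. For $t=1$ the first eigenfunction is $1-z^2$ and $\lambda_1=2$. Hence $\lambda_1<2$ for $t>1$. For $t\le1$ we have $\mathcal L(t^2-z^2)\le-(2/t^2)(t^2-z^2)$, and integration against $\psi\varphi$ gives $\lambda_1\ge2/t^2$.

Suppose $s_*=\infty$. By (\ref{G}), $G$ is a distribution function. Letting $s\to\infty$ in (\ref{V1}) shows that $p$ is a probability density, so $\gamma_*=\kappa_*=1$. Equation (\ref{V1}) then gives $G(s)\ge1-e^{-2s}$. On the other hand, $\PP_z(T>s)\ge\psi(z)e^{-\lambda_1s}$, so
$$
1-G(s)\ge e^{-\lambda_1s}\int z^2\psi\varphi\,dz.
$$
Therefore $\lambda_1\ge2$ and $t\le1$.

Suppose $s_*<\infty$. For $s\ge s_*$ put
$$
\Phi(s)=t^2\bar\kappa'(s)+2\bar\kappa(s)=\int_0^{s_*}\omega(s-a)p(a)\,da.
$$
By (\ref{V3}), $\Phi(s_*)=2$. Since $p(s_*-u)=O(u)$, dominated convergence and an integration by parts give
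$$
\begin{aligned}
\Phi'(s_*+)&=\int_0^{s_*}\omega'(u)p(s_*-u)\,du\\
&=(\omega*p)'(s_*)=-G(0)p'(s_*)\ge0.
\end{aligned}
$$
By (\ref{spec}), $\bar\kappa'$ is a positive combination of infinitely many $e^{-\lambda_is}$. Thus $\bar\kappa''/\bar\kappa'$ is strictly increasing and less than $-\lambda_1$. From
$$
\Phi'=\bar\kappa'\,(2+t^2\bar\kappa''/\bar\kappa')
$$
we conclude that $\Phi'>0$ on $(s_*,\infty)$ and that $t^2\lambda_1<2$. The first fact gives (\ref{super}), and the second gives $t>1$. Finally, $2\gamma_*=\Phi(\infty)>2$ and $2(1-\kappa_*)=t^2\bar\kappa'(s_*)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

On an event of probability tending to one, which depends only on $y$ and the $h_l$, the first $d$ steps select $h_1,\dots,h_d$. Also $\|r_d\|_m\to\sigma$. We restart the clock at that point. We drop the residual test until the end of the proof.

By Lemma \ref{L1}, the run may be generated from independent processes $Z_j$ and independent variables $\chi_k$. Let $a_j\in[0,\infty]$ be the time at which the run with $j-1$ irrelevant atoms ends. This is the time at which $g_j$ is first inspected, and it is a function of $(\chi_k)$ and $Z_1,\dots,Z_{j-1}$. Hence
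$$
Y_j=Z_j(a_j+\cdot)
$$
is a stationary OU process independent of these variables. We put $Y_j=Z_j$ if $a_j=\infty$.

If $a_j<\infty$ and $|Y_j(0)|>t$, then $g_j$ is selected at once. At most $m$ atoms are selected. So for $N=\lceil2m/F(0)\rceil$ we have $a_N=\infty$ w.h.p., and we may consider the run with $N$ irrelevant atoms. Define
$$
\Xi_m=\frac1m\sum_{j\le N}\boldsymbol\delta_{(a_j,D_j,Y_j)},\quad
\mathcal C_m=\{a_j:j\le N\}\cup\{\infty\}.
$$
Here $\Xi_m$ is a measure on $[0,\infty]^2\times C[0,\infty)$, and $\mathcal C_m$ is the set of times at which some run rests. We use weak convergence for $\Xi_m$ and Hausdorff convergence in $[0,\infty]$ for $\mathcal C_m$. The pairs $(\Xi_m,\mathcal C_m)$ are tight, since the $Y_j$ are independent and identically distributed.

\begin{lemma}\label{L3}
Let $(\Xi,\mathcal C)$ be a subsequential limit in law. For finite $s$, put $A(s)=\Xi(a\le s)$ and $\kappa(s)=\Xi(D\le s)$. Almost surely, $0\in\mathcal C$ and the following hold.

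(P1) The $(a,Y)$-marginal of $\Xi$ is the product of the $a$-marginal and the stationary OU law.

(P2) $\Xi$-almost everywhere: $a\in\mathcal C$ and $D\ge a$; $D=a$ if $|Y(0)|>t$; $|Y(D-a)|\ge t$ if $D<\infty$; and $|Y(s-a)|\le t$ for all $s\in\mathcal C\cap(a,D)$.

(P3) $A$ and $\kappa$ are Lipschitz and vanish at $0$, and $t^2\kappa'\le2(1-\kappa)$ almost everywhere.

(P4) For all finite $s$,
$$
2\int_0^s(1-\kappa(u))\,du=\int Y(D-a)^2\,\one_{\{D\le s\}}\,d\Xi .
$$

(P5) For $b\le s<\infty$, under the restriction of $\Xi$ to $\{a\le b,\,D>s\}$, the path $Y(s-a+\cdot)$ is an OU path given its initial value.
\end{lemma}

\begin{proof}
By Skorokhod's theorem we may assume almost sure convergence.

For bounded continuous $\phi_1,\phi_2$, the variables $\phi_1(a_j)(\phi_2(Y_j)-\EE\phi_2(Z))$ are bounded martingale differences in $j$. Their sum is $o(m)$, which gives (P1).

The statements in (P2) hold for $(\Xi_m,\mathcal C_m)$. For the last one, if $a_j<a_i<D_j$, then $j<i$, and $g_j$ is unselected when the run on $i-1$ irrelevant atoms ends, so it is inactive then. Every point of the support of $\Xi$ is a limit of points of the supports of $\Xi_m$, and the statements pass to such limits.

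By (\ref{step}) and (\ref{chi}), step $k+1$ lasts at least $t^2/(2(m-k)+o(m))$. This gives the assertions on $\kappa$ in (P3). By (P1) and (P2), $F(0)\,dA\le d\kappa$, which gives those on $A$.

It follows that $1-\kappa(s)\ge e^{-2s/t^2}$. On a bounded time interval, $\chi_k$ is therefore of order $m$, while all squared scores are $O(\log m)$ w.h.p. So (\ref{step}) reads
$$
2(1-k/m)(s_{k+1}-s_k)=(1+o(1))\,z^2/m
$$
uniformly. Summing over the steps gives (P4). The passage to the limit is justified because $Y(D-a)^2\le\sup_{[0,s]}Y^2$, which has finite variance under the OU law.

Finally, $\{a_j\le b,\,D_j>s\}\in\mathcal F_s$. Lemma \ref{L1}(a) and the conditional law of large numbers give (P5) for rational $b,s$, since $\{a=b\}$ and $\{D=s\}$ are $\Xi$-null by (P3). Continuity gives it for all $b,s$.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{L4}
Any pair with the properties in Lemma \ref{L3} satisfies $\mathcal C=[0,s_*]\cup\{\infty\}$. For finite $s$, $A(s)=\Gamma(\min(s,s_*))$, and $\kappa(s)=K(s)$ if $s\le s_*$.
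\end{lemma}

\begin{proof}
Let $\bar D=a+T(Y)$ be the exit time of a path. By (P2), $D\ge\bar D$.

\emph{Step 1: almost every path with $\bar D\in\mathcal C$ has $D=\bar D$.} For $T=0$ this is in (P2), and for $\bar D=\infty$ it is trivial. Otherwise, note that only countably many points of $\mathcal C$ are isolated from the right, and $T$ has no atom in $(0,\infty)$. So we may assume that there are $u_i\downarrow0$, depending only on $\bar D$, with $\bar D+u_i\in\mathcal C$. We have $\PP_t(Z(u_i)>t)\to1/2$. By (P1), the strong Markov property and Blumenthal's zero-one law, $|Y(T+u_i)|>t$ for infinitely many $i$. Now (P2) forces $D=\bar D$.

\emph{Step 2: there is no avalanche before $s_*$.} Let $\tau=\sup\{s:[0,s]\subset\mathcal C\}$. By (P1), the paths with $T>0$ exit at rate $J=F'*A'$. This function is continuous because $A'$ is bounded. On $[0,\tau]$, Step 1 and (P4) give
$$
\kappa=F*A',\qquad G(0)A'+t^2J=2(1-\kappa).
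$$
This is (\ref{V3}). So $A'=p$ and $\kappa=K$ on $[0,\tau]$.

Suppose $\tau<s_*$. Then $p(\tau)>0$, and hence
\begin{equation}\label{slack}
t^2J(\tau)<2(1-\kappa(\tau)).
\end{equation}
For $\eta>0$, the set $O=(\tau,\tau+\eta)\setminus\mathcal C$ is open and nonempty. By Step 1, a path with $D\in O$ has $\bar D\in O$. It also has $T>0$, because $a\in\mathcal C$. By (P4), (P1) and the strong Markov property,
$$
\begin{aligned}
2\int_O(1-\kappa)&\le\int\one_{\{\bar D\in O,\,T>0\}}\sup_{u\le\eta}Y(T+u)^2\,d\Xi\\
&=(t^2+o(1))\int_OJ\qquad(\eta\to0).
\end{aligned}
$$
Dividing by the measure of $O$ contradicts (\ref{slack}). So $\tau\ge s_*$.

\emph{Step 3: the avalanche at $s_*$ does not end.} Let $s_*<\infty$, and suppose that $s_0\in\mathcal C\cap(s_*,\infty)$. We consider only the paths with $a\le s_*$. Their total mass is $\gamma_*$. For $s\ge s_*$, let $\mu_s$ and $\bar\mu_s$ be the distributions of $Y(s-a)$ on $\{D>s\}$ and on $\{\bar D>s\}$. The mass of $\bar\mu_s$ is $\gamma_*-\bar\kappa(s)$. Write $\gamma_*-\tilde\kappa(s)$ for that of $\mu_s$. By Step 1, $\mu_{s_*}=\bar\mu_{s_*}$. By (P2),
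\begin{equation}\label{empty}
\mu_{s_0}\{|\cdot|>t\}=0.
\end{equation}
By (P5), for every Borel set $B$,
\begin{equation}\label{free}
0\le(\mu_sQ_h)(B)-\mu_{s+h}(B)\le\tilde\kappa(s+h)-\tilde\kappa(s).
\end{equation}

We first show that deaths lag behind exits. We have $\tilde\kappa\le\bar\kappa$, and (P3) gives $t^2\tilde\kappa'\le t^2\kappa'\le2(1-\tilde\kappa)$. Define $\theta(s)\in[s_*,s]$ by $\bar\kappa(\theta(s))=\tilde\kappa(s)$. This function is locally Lipschitz. By (\ref{super}), $\theta'\le1$, with strict inequality where $\theta>s_*$. Thus $\ell=s_0-\theta(s_0)$ is positive, and
\begin{equation}\label{lag}
\tilde\kappa(s)\ge\bar\kappa(s-\ell)\quad\text{on }[s_*+\ell,s_0],
\end{equation}
with equality at $s_0$. This interval is nondegenerate. Otherwise no mass would die in $[s_*,s_0]$, and (\ref{free}) would contradict (\ref{empty}).

Next we compare $\mu_s$ with $\bar\mu_{s-\ell}$. Both are weakly continuous in $s$ and have densities at most $\gamma_*\varphi$. Both solve the forward equation of $Z$ weakly in $(-t,t)$. For $\bar\mu$ this is standard. For $\mu$ it follows from (P5). Indeed, a path that dies in $(s,s+h]$ and lies in a given compact subset of $(-t,t)$ at time $s+h$ has moved a fixed distance, and such paths have mass $o(h)$ by (P1). By interior parabolic regularity the densities are smooth in $(-t,t)$. Consequently
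$$
H(s,z)=\bar\mu_{s-\ell}[-z,z]-\mu_s[-z,z]
$$
is continuous on $[s_*+\ell,s_0]\times[0,t]$, and solves $H_s=H_{zz}+zH_z$ inside. We have $H(s,0)=0$, and $H(s,t)\ge0$ by (\ref{lag}).

For the initial values, reversibility shows that $\mu_{s_*}$ has density $v\varphi$, where
$$
v(x)=\int_0^{s_*}\PP_x(T>s_*-a)\,p(a)\,da.
$$
This function is even, nonconstant and nonincreasing in $|x|$. Let $I$ be the indicator of $[-z,z]$ with $z>0$. Then $0<Q_\ell I<1$, and $Q_\ell I$ has the same Gaussian integral as $I$. By (\ref{free}),
$$
H(s_*+\ell,z)\ge\int(v-v(z))(I-Q_\ell I)\,\varphi\,dx>0.
$$
By the maximum principle, $H$ dominates a solution with zero boundary values and smooth, compactly supported, nonnegative, nonzero initial data. Hopf's boundary lemma for that solution gives $\epsilon>0$ such that
$$
H(s,z)\ge\epsilon(t-z)
$$
for $z\in[t/2,t]$ and all $s\le s_0$ close to $s_0$.

Take $s=s_0-h$ and $z=t-\sqrt h$. Since (\ref{lag}) is an equality at $s_0$,
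$$
\begin{aligned}
\mu_s\{|\cdot|>z\}&\ge H(s,z)+\bar\kappa(s-\ell)-\tilde\kappa(s)\\
&\ge\epsilon\sqrt h-O(h).
\end{aligned}
$$
An OU path started with modulus above $t-\sqrt h$ lies outside $[-t,t]$ at time $h$ with probability at least some $c>0$, for all small $h$. Only mass $O(h)$ dies in that time. By (\ref{free}),
$$
\mu_{s_0}\{|\cdot|>t\}\ge c\epsilon\sqrt h-O(h)>0
$$
for small $h$. This contradicts (\ref{empty}), and so $\mathcal C=[0,s_*]\cup\{\infty\}$. As $dA$ is carried by $\mathcal C$, the function $A$ is constant after $s_*$.
\end{proof}

We can now finish the proof. The limits identified in Lemma \ref{L4} are deterministic, so the corresponding convergences hold in probability along the whole sequence.

The run with $n$ irrelevant atoms ends at time $a_{n+1}$, with training error $\|r_d\|_m^2e^{-2a_{n+1}}$. If $n/m\to\Gamma(s)$ with $s<s_*$, then $a_{n+1}\to s$, since $\Gamma$ is strictly increasing on $[0,s_*)$. This proves (i).

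By (P4) and (P1), every limit satisfies
$$
2s(1-\kappa(s))\le\gamma_*\,\EE\sup_{[0,s]}Z^2=o(s),\qquad s\to\infty.
$$
Hence any run whose final time tends to infinity selects $(1-o(1))m$ atoms and has training error $o(1)$. If $t\le1$ and $\liminf n/m\ge1$, then $a_{n+1}\to\infty$, because $\Gamma(s)<1$ for every finite $s$. If $t>1$, let $n_*+1$ be the last index $j$ with $a_j\le s_*+1$. Then $n_*/m\to\gamma_*$, and the convergence of $\mathcal C_m$ gives $a_{n_*+1}\to s_*$ and $a_{n_*+2}\to\infty$. With Lemma \ref{L2}, this proves (ii) and (iii).

The residual test acts only after time $\log(1/\delta)-O(1)\to\infty$, so it changes none of these conclusions. \hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

We return to the original clock. Because of the residual test, all selections occur before time $\log(1/\delta)\le\log m$. We need a bound with the classical crossing rate of Pickands \cite{Pickands}, and include a short proof.

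\begin{lemma}\label{L5}
For an interval $I$, let $M_I=\sup_I|Z|$ and $X_I=M_I^2\one_{\{M_I\ge t\}}$. For each $\epsilon\in(0,1)$ there is $L$ such that, for large $t$ and $|I|\ge L/t^2$,
$$
\EE X_I\le(2+\epsilon)|I|t^3\varphi(t),\qquad \EE X_I^2\le3|I|t^5\varphi(t).
$$
\end{lemma}

\begin{proof}
Let $u\ge t$. The transition density from $u$ to $u$ in time $v$ is
$$
\frac{\exp(-\frac12u^2\tanh\frac v2)}{\sqrt{2\pi(1-e^{-2v})}}\ge\frac{e^{-u^2v/4}}{\sqrt{4\pi v}},
$$
and the right side has integral $1/u$ over $v>0$. Given $\epsilon'>0$, there is therefore $L_0$ such that a path started at $u$ has expected occupation density at least $(1-\epsilon')/u$ at level $u$ by time $L_0/u^2$. For the stationary process, the expected occupation density is $\varphi(u)$ per unit time. By the strong Markov property,
$$
\PP(Z\text{ hits }u\text{ in }I)\le\frac{u\varphi(u)}{1-\epsilon'}\Big(|I|+\frac{L_0}{u^2}\Big).
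$$
Also $\PP(Z(0)>u)\le\varphi(u)/u$. For small $\epsilon'$ and large $L$, we obtain
$$
\PP(M_I\ge u)\le(2+\epsilon/2)|I|u\varphi(u),\qquad u\ge t.
$$
Integrating this tail bound gives both claims.
\end{proof}

\emph{Proof of (i).} Fix $R_0,R_1$ with $\limsup R<R_0<R_1<1$. Let $t_0$ be the large solution of $nt_0^3\varphi(t_0)=R_0m$. Then $t_0\le t$ and $t_0^2\sim2\log(n/m)$.

Apply Lemma \ref{L5} at level $t_0$ with a small $\epsilon$, and cover $[0,\log m]$ by $O(\log^2m)$ consecutive windows of length $\ell=L/t_0^2$. For each window $I$, the sum of $X_I$ over the $n$ particles has mean at most $(2+\epsilon)R_0m\ell$ and variance $O(m)$. By Chebyshev's inequality, w.h.p.\ all these sums are at most $2R_1m\ell$. Hence the squared scores of the irrelevant atoms selected during any time interval of length $u$ add up to at most $2R_1m(u+2\ell)$.

Consider a block of consecutive irrelevant selections among the first $\epsilon m$ steps. Let $S$ be the sum of their squared scores. By (\ref{step}) and (\ref{chi}), the block lasts at most $S/(2(1-2\epsilon)m)$. Therefore
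$$
S\le\frac{R_1}{1-2\epsilon}\,S+4R_1m\ell.
$$
For small $\epsilon$ this gives $S=O(m/t_0^2)$, so the block has $O(m/t_0^4)$ steps. There are at most $d+1$ maximal blocks. Thus the run ends after $O(m/t_0^4)=o(m)$ steps.

Let $V$ be the span of the selected atoms and the $h_l$. It is spanned by at most $k_0=O(m/t_0^4)$ atoms, and $k_0\log(en/k_0)=O(m/t_0^2)$. We use two standard Gaussian bounds \cite{DS}. The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$. The projection of $\xi$ onto an independent $k$-dimensional space has norm at most $\sqrt k+u$, except with probability $e^{-u^2/2}$. A union bound over the sets of atoms shows that, w.h.p., the empirical Gram matrix of the atoms spanning $V$ has eigenvalues $1+o(1)$, and
$$
\|P_Vy-f_\rho\|_m^2=\sigma^2\|P_V\xi\|_m^2=O(t_0^{-2}).
$$
In particular, the final residual $r$ has $\|r\|_m\ge\sigma-o(1)$, so the run was stopped by the correlation test. Now $r$ is orthogonal to the selected atoms, and $|\langle r,h_l\rangle_m|\le\delta\|y\|_m$. Hence $\|P_Vy-\fz\|_m^2=\|P_Vr\|_m^2=O(\delta^2)$. The bound on the Gram matrix converts these two estimates into (i). \hfill$\square$

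\emph{Proof of (ii).} Now $t^2=O(\log m)$. Fix $\eta>0$ and $0<\epsilon<1/8$ with $e^{-3\eta}(1-6\epsilon)\liminf R>1$. Put $t_i=t+i\eta/t$ for $i=1,2,3$. We construct a profile below which the alive particles never fall.

\emph{Step 1: the profile.} Let $\lambda$ and $\psi$ now be the first Dirichlet eigenvalue and eigenfunction on $(-t_3,t_3)$, with $\psi(0)=1$. Let $\nu$ have density $\psi\varphi$ there, and put $q(z)=\nu\{|\cdot|>z\}$. Integrating the eigenvalue equation gives
\begin{equation}\label{eig}
-\psi'(z)\varphi(z)=\tfrac\lambda2\,(q(0)-q(z)),\qquad0\le z\le t_3.
\end{equation}
So $\psi\le1$. The Rayleigh quotient of $\min(1,t_3-|z|)$ shows that $\lambda\to0$. By (\ref{eig}), $\psi\to1$ locally uniformly, and $q(0)\to1$. Also $1\le\frac\lambda2\int_0^{t_3}dz/\varphi(z)$, which gives
\begin{equation}\label{lam}
\lambda\ge(2-o(1))\,e^{-3\eta}\,t\varphi(t).
\end{equation}
On $[t,t_3]$ the right side of (\ref{eig}) is at least $\lambda/3$, so $\psi(z)\varphi(z)\ge\lambda(t_3-z)/3$ there. Our profile is $u(z)=(q(z)-q(t_2))_+$, the tail function of $\nu$ restricted to $[-t_2,t_2]$. It satisfies
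\begin{equation}\label{ut}
u(t_1)\ge2\lambda\eta^2/(3t^2).
\end{equation}

Let $h=c_0/t^2$ with a constant $c_0<\eta^2/4$. Near level $t$, in time $h$, the drift moves a path by about $c_0/t$ and the noise by order $\sqrt{c_0}/t$. We take $c_0$ so small that a path started at or above $t_1$ stays above $t$, and a path started at $t_3$ stays above $t_2$, throughout time $h$ with probability at least $1-\epsilon$.

By (\ref{step}), (\ref{chi}) and (\ref{lam}), the number of deaths in any interval of length $h$ is at most
\begin{equation}\label{deaths}
1+(2+o(1))\,mh/t^2\le(1-6\epsilon)\,n\lambda h.
\end{equation}
Note that $n\lambda h\ge cm/t^4\gg m^{2/3}$.

Start an OU path from $\nu$. At time $h$, the paths that have not reached $\pm t_3$ have distribution $e^{-\lambda h}\nu$. The others have mass $(1-e^{-\lambda h})q(0)$, and a fraction at least $1-\epsilon$ of them have modulus above $t_2$. Discarding the initial mass $q(t_2)$ outside $[-t_2,t_2]$, we get for $0\le z<t_2$
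\begin{equation}\label{gain}
\begin{aligned}
&\int_{|x|\le t_2}\PP_x(|Z(h)|>z)\,\nu(dx)\\
&\quad\ge u(z)+(1-e^{-\lambda h})\big((1-\epsilon)q(0)-q(z)\big).
\end{aligned}
\end{equation}

\emph{Step 2: the profile persists.} Let $U_i(z)$ count the particles alive at time $ih$ with $|Z_j(ih)|>z$. We consider the $O(\log^2m)$ indices with $ih\le\log m$. Put $\zeta=m^{-1/3}$ and $b_i=(1-\epsilon)(1-\zeta)^i$, so that $b_i\ge1-2\epsilon$. We claim that w.h.p.
\begin{equation}\label{bar}
U_i(z)\ge b_i\,n\,u(z)\quad\text{for all these $i$ and all $z\ge0$}.
\end{equation}

By Chernoff's bound, a sum of independent indicators with mean $\mu$ is at least $(1-\zeta)\mu-m^{2/3}$, except with probability $e^{-2m^{1/3}}$. We apply this, given $\mathcal F_{ih}$, to the number of particles alive at time $ih$ with $|Z_j(ih+h)|>z$. It suffices to use the at most $n$ levels $z$ at which the conditional mean is a positive integer. So w.h.p.\ the bound holds for all $i$ and $z$, at an extra cost of $1$.

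The same argument applies to the initial positions. It gives (\ref{bar}) for $i=0$, since $\PP(|Z(0)|>z)\ge q(z)$ and $n\PP(|Z(0)|>t_2)\gg m^{2/3}$.

Assume (\ref{bar}) for $i$. For $z\ge t_2$ there is nothing to prove. If $q(z)\ge\epsilon$, we use that at most $m=o(n)$ particles ever die. By the Dvoretzky--Kiefer--Wolfowitz inequality at all grid times, $U_{i+1}(z)\ge n(q(z)-o(1))\ge(1-\epsilon)nu(z)$.

Let finally $q(z)<\epsilon$ and $z<t_2$. The function $\PP_x(|Z(h)|>z)$ is nondecreasing in $|x|$. By (\ref{bar}), the conditional mean above is thus at least $b_in$ times the left side of (\ref{gain}). Subtracting the deaths (\ref{deaths}), we obtain
$$
\begin{aligned}
U_{i+1}(z)\ge{}&b_{i+1}nu(z)+(1-5\epsilon)n\lambda h\\
&-(1-6\epsilon)n\lambda h-m^{2/3}-1.
\end{aligned}
$$
This proves (\ref{bar}).

\emph{Step 3: an active atom always exists.} By (\ref{ut}) and (\ref{bar}), $U_i(t_1)\ge n\lambda\eta^2/(2t^2)$. By Chernoff's bound, w.h.p.\ for every $i$, at least $n\lambda\eta^2/(4t^2)>n\lambda h$ of these particles stay outside $[-t,t]$ throughout $[ih,ih+h]$. By (\ref{deaths}), one of them survives this interval. So the correlation test cannot stop the run before time $\log(1/\delta)$, and the final residual has $\|r\|_m\le\delta\|y\|_m$. As $\fz-f_\rho=\sigma\xi-r$, we get $\|\fz-f_\rho\|_m^2\to\sigma^2$.

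\emph{Step 4: the generalization error.} Let $R$ be bounded and $n\ge m^{\alpha'}$, so that $t^2\ge c\log m$. We have
$$
\langle\fz-f_\rho,y\rangle_m=\langle\sigma\xi-r,y\rangle_m\to\sigma^2.
$$
Let $\Lambda$ consist of the selected atoms and the $h_l$. By the Cauchy--Schwarz inequality,
$$
\sigma^4-o(1)\le\big(\mathcal E(\fz)-\mathcal E(f_\rho)\big)\sum_{g\in\Lambda}\langle g,y\rangle_m^2.
$$
It remains to show that the sum is bounded w.h.p. The $h_l$ contribute $O(1)$. Put $S=\lceil\log m\rceil$. A selected $g_j$ has $T(Z_j)\le S$, so the other atoms contribute at most
\begin{equation}\label{last}
\frac{\|y\|_m^2}m\sum_{j\le n}Z_j(0)^2\,\one_{\{T(Z_j)\le S\}}.
\end{equation}
By (\ref{G}), the sum in (\ref{last}) has mean $nG(S)$. By (\ref{G}) and Lemma \ref{L5},
$$
\begin{aligned}
G(S)&\le t^{-2}\EE X_{[0,S]}+\sum_{i=0}^{S-1}e^{-2i}\,\EE X_{[S-i-1,S-i]}\\
&=O(t^3\varphi(t)).
\end{aligned}
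$$
So the mean is $O(m)$. Splitting at $Z_j(0)^2=C\log m$, with $C$ large, shows that the variance is $O(m\log m)$. By Chebyshev's inequality, (\ref{last}) is bounded by a constant w.h.p. This completes the proof of Theorem \ref{T2}. \hfill$\square$

\end{document}
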